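# Order-optimal subproblem counts for exact lexicographic minimization of shortage severity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lexicographic minimax problem that arises when relief supplies are shared among $n$ locations, each evaluated by the Shortage Severity Measure (SSM). The exact branch-and-bound algorithm of Li, Delage, Zhu, Pinedo, and Ma solves up to $\lfloor(e-1)n!\rfloor$ subproblems. We count subproblems that minimize a quasi-convex function over the feasible set under convex side constraints. We assume that they are solved exactly and that an optimal solution exists. The feasible set is otherwise arbitrary.

For explicitly quasi-convex objectives, we show that $n$ subproblems suffice and that no integer variable has to be added. The SSM lies outside this class. For it we give an exact algorithm with $O(3^n/\sqrt n)$ subproblems, and prove that no deterministic algorithm with the same access saves more than a factor $2+o(1)$ in the worst case. If worst-case expected shortages have a known bound, $n$ subproblems with $(\log_2 3+o(1))n$ additional binary variables also suffice. The constant $\log_2 3$ is best possible for polynomially many subproblems. We also show that the factorial count is unavoidable with the subproblems of the earlier algorithm.

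**Key words:** disaster preparedness, equity, lexicographic optimization, quasi-convexity, oracle complexity

## 1 Introduction

An equitable relief plan first protects the location that is worst off, then the second worst, and so on. Li et al. (2024) apply this principle to the prepositioning of supplies under ambiguous demand. They evaluate each location by the SSM and obtain a mixed-integer lexicographic problem with quasi-convex objectives. Their Theorem 1 states that a branch-and-bound algorithm solves this problem exactly. (Numbers that refer to their paper are those of the January 2022 preprint.)

That algorithm branches on the order of the locations. Its tree has up to
$$T_n:=\sum_{k=0}^{n-1}\frac{n!}{(n-k)!}=\lfloor(e-1)n!\rfloor$$
nodes, and each expanded node calls for a minimax subproblem. For the 13 locations of their case study, $T_n$ exceeds $10^{10}$. We ask how much of this enumeration is necessary.

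### 1.1 Research Questions

- *Must an exact method search over orders of the locations?* For convex objectives it need not, but the known reformulation adds objectives together, which destroys quasi-convexity.
- *Which discrete choices does the SSM force on us?* Each such choice must be paid for with more subproblems or with more integer variables.
- *Could better pruning or node selection remove the factorial?* If not, the subproblems themselves have to change.

### 1.2 Our Contributions

Throughout, subproblems (Definition 3) are solved exactly and a lexicographic minimum is assumed to exist.

1. *Solution approach*: For explicitly quasi-convex objectives, the permutation that sorts the outcomes can be relaxed to a doubly stochastic matrix without loss. This gives an exact algorithm with $n$ subproblems on any feasible set (Theorem 1).

2. *Shortage severity*: For the SSM, the only discrete choice is whether a location has severity 0, severity 1, or something in between. Put
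$$N_n:=\max_m\binom nm2^{n-m}\sim\frac{3^{n+1}}{2\sqrt{\pi n}}.$$
Then $N_n+2^n+n^2$ subproblems without new integer variables suffice. So do $n$ subproblems with $2n$ new binary variables, given a bound on worst-case expected shortages (Theorem 2). For $n=13$, this replaces $10{,}699{,}776{,}686$ subproblems by $374{,}441$, or by 13 subproblems with 26 new binary variables. These subproblems involve strict inequalities. For convex feasible sets, to which the relief model of Li et al. reduces, we also give a version without them (Propositions 1 and 2).

3. *Lower bounds*: Any deterministic algorithm that sees the feasible set only through subproblems without new integer variables needs $N_n/2$ of them for the SSM in the worst case. It needs $T_n$ if it is limited to the subproblems of Li et al., or if it must handle all quasi-convex objectives (Theorem 3).

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 concludes. The proofs are collected in the appendix.

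**Notations** The set of locations is $\mathcal L=\{1,\dots,n\}$. For $\beta\in\mathbb R^n$, $\vec\beta$ lists the entries in nonincreasing order. We write $\beta\preceq\beta'$ if $\vec\beta$ equals $\vec\beta'$ or precedes it in dictionary order, and $\beta\prec\beta'$ in the second case. The relation $\le$ and the quotient $f/s$ of vectors are entrywise. Note that $\beta\le\beta'$ implies $\beta\preceq\beta'$. A *profile* is a nonincreasing vector in $\mathbb R^n$.

## 2 Literature Review

### 2.1 Lexicographic Minimax Optimization

On convex problems one can repeatedly solve a minimax problem and fix the objectives that cannot be improved; see Nace and Orlin (2007) for linear programs and Behringer (1977) for quasi-concave objectives. Qi (2017) uses such a procedure with a satisficing measure, and Li et al. (2024) show that it can miss the optimum. Branching on the objectives to be fixed restores exactness. This idea also appears in Dubois and Fortemps (1999).

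Two families of methods use only $n$ subproblems on non-convex sets. Ogryczak et al. (2005) and Ogryczak and Śliwiński (2006) bound the sums of the $k$ largest objectives, and Hartman et al. (2023) extend this to approximate solvers. These constraints are convex for convex objectives, but in general not for quasi-convex ones. Bouveret and Lemaître (2009) use cardinality or sorting constraints. A direct mixed-integer transcription has order $n^2$ new binary variables, or order $n\log n$ with the logarithmic encoding of Vielma and Nemhauser (2011).

### 2.2 Severity Measures and Formulations

The SSM is derived from a satisficing measure (Brown and Sim, 2009). It is a robust form of the buffered probability of exceedance, and Lemma 1 adapts the ratio formula of Mafusalov and Uryasev (2018). Our relaxation uses the disjunctive hull construction of Balas (1998) and Ceria and Soares (1999). Our lower bounds adapt the hiding sets of Kaibel and Weltge (2015) and the parity argument in the midpoint lemma of Lubin et al. (2022).

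### 2.3 Distinction of This Work from Past Literature

The outer loop of Algorithm 1 is the ordered-outcomes scheme of Ogryczak and Śliwiński. Lemma 2 is elementary and close in spirit to Behringer's work, and we do not claim it as new. To our knowledge, the following are new: the exact convex relaxation of the sorting constraints for explicitly quasi-convex objectives on arbitrary sets, the $O(3^n/\sqrt n)$ algorithm for the SSM, and the lower bounds. For the SSM, the closest earlier exact methods need either order $n!$ subproblems or order $n\log n$ new binary variables.

## 3 Problem Formulation

### 3.1 The Lexicographic Problem

Let $D_i$ be a convex subset of a real vector space, let $\rho_i:D_i\to\mathbb R$, and let $\mathscr U\subseteq D:=D_1\times\dots\times D_n$ be arbitrary. With $\rho(u):=(\rho_1(u_1),\dots,\rho_n(u_n))$, the problem is
$$(\mathrm{P_{LM}})\qquad\text{find }u^*\in\mathscr U\text{ such that }\rho(u^*)\preceq\rho(u)\text{ for all }u\in\mathscr U.$$
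We assume that $u^*$ exists and write $\alpha^*$ for the sorted vector $\rho(u^*)$. Objectives that depend on a common decision are covered by letting each $u_i$ be a copy of that decision.

**Definition 1. (Explicit Quasi-convexity)** *The function $\rho_i$ is explicitly quasi-convex if, for all $x,y\in D_i$, $\lambda\in(0,1)$, and $v\in\mathbb R$,*
$$\rho_i(x)\le v\ \text{ and }\ \rho_i(y)<v\quad\Longrightarrow\quad\rho_i(\lambda x+(1-\lambda)y)<v.$$

Such functions are quasi-convex. They include convex functions and ratios of a convex function to a positive affine function.

### 3.2 Shortage Severity Measure

Let $\mathcal F$ be a set of probability distributions. For a nonnegative random shortage $u$ with finite worst-case mean, put
$$\Phi(u,\eta):=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[(u-\eta)^+],\qquad V(u,\alpha):=\min_{\eta\ge0}\{\eta+\Phi(u,\eta)/\alpha\}.$$
The function $\Phi$ is jointly convex, and it is nonincreasing and continuous in $\eta$. The function $V$ is convex in $u$.

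**Definition 2. (SSM; Li et al., 2024)** *For a threshold $\tau\ge0$, $\rho_\tau(u)$ is the infimum of all $\alpha\in(0,1]$ with $V(u,\alpha)\le\tau$. It equals 1 if there is no such $\alpha$.*

The SSM is quasi-convex and monotone in $u$ (Li et al., 2024, Proposition 1). The *SSM problem* is $\mathrm{P_{LM}}$ with $\rho_i=\rho_{\tau_i}$.

**Lemma 1.** *The SSM has the following properties.*

*i) $\rho_\tau(u)=0$ if and only if $\Phi(u,\tau)=0$.*

*ii) $\rho_\tau(u)\le\Phi(u,\tau-s)/s$ for every $s\in(0,\tau]$.*

*iii) If $0<\rho_\tau(u)<1$, then equality holds in ii) for some $s\in(0,\tau]$.*

*Proof.* See Appendix A.1.

### 3.3 Subproblems

Each node of the algorithm of Li et al. solves, for some $A\subseteq\mathcal L$ and some caps $c_i$,
$$\min_{u\in\mathscr U}\ \max_{i\in A}\rho_i(u_i)\quad\text{s.t.}\quad\rho_i(u_i)\le c_i,\ \ i\notin A.\tag{1}$$
For quasi-convex objectives, every level of (1) adds convex constraints to $\mathscr U$, which is what makes bisection applicable. We keep this feature.

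**Definition 3. (Subproblem)** *A subproblem with $b$ additional integer variables has the form*
$$\min\ t\quad\text{s.t.}\quad u\in\mathscr U,\quad(u,\xi,\zeta)\in C_t,\quad\zeta\in\mathbb Z^b.$$
*Here $t$ ranges over a subset of $\mathbb R$, $\xi$ is a vector of continuous variables, and the sets $C_t$ are convex and increase with $t$. The sets need not be closed. A solver returns the optimal value with some minimizer, or reports that there is no minimizer.*

Integer variables used inside the description of $\mathscr U$ are not counted in $b$. For quasi-convex objectives, problem (1) is a subproblem with $b=0$.

## 4 Solution Approach

### 4.1 Explicitly Quasi-convex Objectives

**Lemma 2.** *If every $\rho_i$ is explicitly quasi-convex, then $\{u\in D:\rho(u)\preceq a\}$ is convex for every profile $a$.*

*Proof.* See Appendix A.2.

We next give a compact convex set that can stand in for this one. For a profile $a$, let $K_i(a_j)$ be the convex cone, including the origin, generated by $\{(x,1):x\in D_i,\ \rho_i(x)\le a_j\}$. Let $H(a)$ be the set of $u$ for which the following system is solvable:
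$$u_i=\sum_j\xi_{ij},\qquad(\xi_{ij},z_{ij})\in K_i(a_j),\qquad\sum_jz_{ij}=\sum_iz_{ij}=1.\tag{2}$$
If $z$ were binary, (2) would assign each location to one entry of $a$. We let $z$ be continuous. The constraints are then convex, and they become weaker as $a$ increases.

**Lemma 3.** *If every $\rho_i$ is explicitly quasi-convex, then*
$$\{u\in D:\overrightarrow{\rho(u)}\le a\}\subseteq H(a)\subseteq\{u\in D:\rho(u)\preceq a\}.$$

*Proof.* See Appendix A.3.

> **Algorithm 1**
> 1. Set $a_0:=+\infty$.
> 2. For $k=1,\dots,n$, compute
> $$a_k:=\min\{t\le a_{k-1}:\ \mathscr U\cap H(a_1,\dots,a_{k-1},t,\dots,t)\ne\emptyset\}.$$
> 3. Return the minimizer $u$ found for $k=n$.

**Theorem 1.** *If every $\rho_i$ is explicitly quasi-convex, then Algorithm 1 solves $\mathrm{P_{LM}}$ exactly with $n$ subproblems and no additional integer variables.*

*Proof.* See Appendix A.4.

The case we need is that of ratios $f_i/s_i$ on the domain $0\le f_i\le s_i$, $\varepsilon\le s_i\le\sigma$, where $\varepsilon>0$. We then start from $a_0=1$ and keep $t\ge0$. For $a\in[0,1]^n$, the set $H(a)$ is the polytope $H^\varepsilon(a)$ of all $(f,s)$ for which the linear system
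$$s_i=\sum_jw_{ij},\quad0\le f_i\le\sum_ja_jw_{ij},\quad\varepsilon z_{ij}\le w_{ij}\le\sigma z_{ij},\quad z\ge0,\quad\sum_jz_{ij}=\sum_iz_{ij}=1\tag{3}$$
is solvable. Indeed, $w_{ij}$ is the $s$-component of $\xi_{ij}$. Conversely, given (3), take $\xi_{ij}=(\kappa_ia_jw_{ij},w_{ij})$, with $\kappa_i\in[0,1]$ chosen so that $\kappa_i\sum_ja_jw_{ij}=f_i$.

For the domain $0<s_i\le\sigma$, we ask that (3) hold for some $\varepsilon>0$. This is an increasing union of convex sets, so it is again convex.

### 4.2 The Shortage Severity Measure

The SSM violates Definition 1 because of its values 0 and 1; formula (8) below shows both failures. We therefore treat these two values as separate classes.

Let $\sigma:=\max\{1,\tau_1,\dots,\tau_n\}$. A *pattern* is a partition $\pi=(S,I,Z)$ of $\mathcal L$, with empty parts allowed. Let $W_\pi$ be the set of $(u,f,s)$ with $u\in\mathscr U$, $0\le f\le s$, $0<s_i\le\sigma$ for all $i$, and
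$$\begin{aligned}
&f_i=s_i,&&i\in S,\\
&s_i\le\tau_i,\quad\Phi(u_i,\tau_i-s_i)\le f_i,&&i\in I,\\
&f_i=0,\quad\Phi(u_i,\tau_i)\le0,&&i\in Z.
\end{aligned}\tag{4}$$
Apart from $u\in\mathscr U$, these constraints are convex. Let $W:=\bigcup_\pi W_\pi$.

By Lemma 1, $\rho(u)\le f/s$ on $W$. Equality holds for some $(f,s)$ if $\pi$ is the *pattern of $u$*, in which $S$ and $Z$ are the locations of severity 1 and 0. Hence the lexicographic minimum of $f/s$ over $W$ is $\alpha^*$, and the $u$-part of any minimizer solves the SSM problem. The objectives are now ratios, so Theorem 1 applies.

One way to select the pattern is with binary variables. Suppose that $\Phi(u_i,0)\le M$ for all $u\in\mathscr U$ and all $i$. Let $(p_i,q_i)$ be $(1,0)$, $(0,0)$, or $(0,1)$ according as $i$ is in $S$, $I$, or $Z$. Then (4) becomes
$$\begin{gathered}
p_i+q_i\le1,\qquad0\le\eta_i\le\tau_i,\qquad\Phi(u_i,\eta_i)\le f_i+Mp_i,\\
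\eta_i+s_i\le\tau_i+\sigma(p_i+q_i),\qquad s_i-\sigma(1-p_i)\le f_i\le\sigma(1-q_i).
\end{gathered}\tag{5}$$

The other way is to enumerate patterns. To spend only one subproblem on each, we screen them against a list $\gamma_1\ge\dots\ge\gamma_k$, with $\gamma_0:=1$. Call $(j,t)$ *admissible* if $1\le j\le k$ and $0\le t<\gamma_j$, or if $j=k+1\le n$ and $0\le t\le\gamma_k$. The profiles
$$c(j,t):=(\gamma_1,\dots,\gamma_{j-1},t,\dots,t)$$
increase strictly, in the order $\preceq$, with $2j+t$. By Lemma 2, the following is a subproblem with $b=0$:
$$\min_{(j,t)\text{ admissible}}\ 2j+t\quad\text{s.t.}\quad(u,f,s)\in W_\pi,\quad f/s\preceq c(j,t).\tag{6}$$

> **Algorithm 2**
> 1. For $m=0,\dots,n-1$ and each $S$ with $|S|=m$, minimize $\max_{i\notin S}\rho_i(u_i)$ over $\mathscr U$. Stop at the first $m$ for which some minimum is below 1. If there is no such $m$, return any minimizer found.
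> 2. Set $k:=0$. For each pattern $\pi$ with $|S|=m$, solve (6). If it has a minimizer $(j,t)$, set $k:=j$, $\gamma_j:=t$, and $\pi_j:=\pi$.
> 3. Run Algorithm 1 for $f/s$ on $W_{\pi_1}\cup\dots\cup W_{\pi_k}$. Solve each step separately on each of these sets and keep the smallest attained value. Return the $u$-part of the result.

**Theorem 2.** *Consider the SSM problem on an arbitrary set $\mathscr U$ on which a solution exists.*

*i) Algorithm 2 solves it exactly with at most $N_n+2^n+n^2=O(3^n/\sqrt n)$ subproblems and no additional integer variables.*

*ii) If a bound $M$ as above is known, Algorithm 1 applied to (3) and (5) solves it exactly with $n$ subproblems, each having $2n$ additional binary variables. With $O(n^2)$ more continuous variables, $(\log_2 3+o(1))n$ binary variables suffice.*

*Proof.* See Appendix A.5.

**Remark 1.** *In ii), one may fix any $\varepsilon>0$ that is at most $\min_is_i$ at some optimal point of $W$. For fixed $t$, the subproblems are then mixed-integer linear whenever $\mathscr U$ is and the epigraph of $\Phi$ has a linear description. The threshold for $\varepsilon$ depends on the instance, and we give no a priori bound on it.*

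**Remark 2.** *The last constraint of (6) can be written with (3). It holds exactly when, for some $\varepsilon>0$, $(f,s)$ lies in the convex hull of $H^\varepsilon(c(j,t))$ and the polytopes $H^\varepsilon(c(l,\gamma_l-\varepsilon))$ with $l<j$ and $\gamma_l\ge\varepsilon$. This follows from Lemmas 2 and 3. Alternatively, one can skip Step 2 and use all patterns with $|S|=m$ in Step 3. This needs only (3) and (4), and at most $nN_n+2^n$ subproblems.*

### 4.3 The Relief Network Design Model

In the model PRNDP-E of Li et al., a first stage opens facilities within a budget and chooses stocks $r\ge0$ subject to capacities and a limit on total supply. After the demand $d$ is observed, shipments $y_{ij}\ge0$ with $\sum_{j\ne i}y_{ij}\le r_i$ are made. The shortages are
$$u_i=(d_i-g_i)^+,\qquad g_i=r_i+\sum_{j\ne i}(y_{ji}-y_{ij}).$$
Let $Q$ be the largest feasible value of $\sum_ir_i$. Finding it is a multiple-choice knapsack problem.

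**Proposition 1.** *In PRNDP-E, the set $\mathscr U$ can be replaced by the convex set*
$$\mathscr U_Q:=\Big\{u:\ u_i\ge(d_i-g_i)^+\text{ for all }i,\text{ for some random }g\ge0\text{ with }\sum_ig_i=Q\Big\}.$$
*The same holds when $y$ and $g$ are restricted to affine decision rules.*

*Proof.* See Appendix A.6.

On convex sets the parameter $\varepsilon$ can be avoided at a polynomial cost.

**Proposition 2.** *If $\mathscr U$ is convex, the SSM problem can be solved exactly with $O(n^2N_n)$ subproblems. Each of them either has the form (1), or minimizes one function $V(u_i,v)$, with $v$ fixed, over $\mathscr U$ under caps on the severities.*

*Proof.* See Appendix A.7.

**Remark 3.** *The reduced problem is still NP-hard. Given a graph, take $Q=1$, all $\tau_i=0$, and one equally likely outcome per edge, with unit demand at its two ends. All severities are 0 or 1, and a set of locations can all have severity 0 exactly when it is independent. So $\alpha^*$ determines the independence number.*

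## 5 Lower Bounds

We consider deterministic algorithms that know $\rho$ and learn about $\mathscr U$ only through subproblems. A subproblem with $b$ additional integer variables is charged $2^b$, and the *cost* of a run is the sum of these charges. Without additional integer variables, the cost is the number of subproblems.

**Theorem 3.** *Let $n\ge2$. In i)–iii), every $\rho_i$ is the SSM with threshold 1 under the uniform distribution on two outcomes.*

*i) An algorithm that is exact for all finite sets $\mathscr U$ has worst-case cost at least $N_n/2$.*

*ii) An algorithm that is exact for all polytopes $\mathscr U$ has worst-case cost $\Omega(3^n/n)$.*

*iii) An algorithm that is exact for all finite sets $\mathscr U$ and uses only subproblems of the form (1) needs $T_n$ of them in the worst case.*

*iv) For the quasi-convex objectives $\rho_i(x)=\lceil\log_4x\rceil$ on $[1,\infty)$, an algorithm that is exact for all finite sets $\mathscr U$ has worst-case cost at least $T_n$.*

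*Proof.* See Appendix A.8.

By i), Algorithm 2 is optimal within a factor $2+o(1)$. Also by i), an exact method with polynomially many subproblems must in the worst case use one with $n\log_23-O(\log n)$ additional integer variables. This matches Theorem 2 ii).

By ii), the base 3 comes from the SSM itself and persists on convex sets. By iii), no rule for pruning or node selection improves the worst case of the algorithm of Li et al. By iv), quasi-convexity alone is not enough for either Theorem 1 or Theorem 2.

## 6 Insights and Conclusions

The results suggest two lessons for modelers.

- Ranking the locations requires no discrete decisions when the objectives are explicitly quasi-convex, even if the feasible set is mixed-integer.
- With the SSM, the discrete part of the equity problem is deciding which locations are fully protected and which are left at maximal severity. For general feasible sets, the worst-case number of subproblems without new integer variables is $\Theta(3^n/\sqrt n)$.

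Our bounds count exactly solved subproblems. They are not bounds on running time, and we have not studied rounding errors or run experiments. A factor of about 2 remains between the upper and lower bounds on general sets, and a factor of order $\sqrt n$ on convex sets.

## Appendix A Proofs

### A.1 Proof of Lemma 1

If $\Phi(u,\tau)=0$, then $\eta=\tau$ gives $V(u,\alpha)\le\tau$ for every $\alpha$, so $\rho_\tau(u)=0$.

Property ii) is trivial if the ratio is at least 1. Otherwise, $\eta=\tau-s$ gives $V(u,\alpha)\le\tau$ for every $\alpha\le1$ above the ratio.

Now let $\rho:=\rho_\tau(u)<1$. Choose $\alpha_k\to\rho$ and $\eta_k\ge0$ with $\eta_k+\Phi(u,\eta_k)/\alpha_k\le\tau$. The $\eta_k$ lie in $[0,\tau]$, and any limit point $\eta$ satisfies $\Phi(u,\eta)\le\rho(\tau-\eta)$. If $\rho=0$, then $\Phi(u,\tau)\le\Phi(u,\eta)=0$, which completes i). If $\rho>0$, then $\eta\ne\tau$ by i), and $s=\tau-\eta$ gives iii). □

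### A.2 Proof of Lemma 2

Let $\beta=\rho(u)\preceq a$ and $\beta'=\rho(u')\preceq a$. Let $\delta$ be the value of $\rho$ at a point strictly between $u$ and $u'$. Quasi-convexity gives $\delta_i\le\beta_i$ wherever $\beta_i=\beta_i'$, which settles the case $\beta=\beta'$.

Otherwise, let $J:=\{i:\beta_i\ne\beta_i'\}$ and $v:=\max_{i\in J}\max\{\beta_i,\beta_i'\}$. By symmetry, we may assume that $\beta_i=v$ for some $i\in J$. Definition 1 gives $\delta_i<v$ for all $i\in J$.

Let $\delta'$ agree with $\delta$ on $J$ and with $\beta$ elsewhere. Then $\delta\le\delta'$. The vectors $\delta'$ and $\beta$ have the same entries above $v$, and $\delta'$ has fewer entries equal to $v$. Hence $\delta\preceq\delta'\prec\beta\preceq a$. □

### A.3 Proof of Lemma 3

For the first inclusion, take $z$ to be the permutation matrix that sorts $\rho(u)$, and $\xi_{ij}=z_{ij}u_i$.

For the second, let (2) hold. If $z_{ij}=0$, then $\xi_{ij}=0$. If $z_{ij}>0$, then $x_{ij}:=\xi_{ij}/z_{ij}$ lies in $D_i$ and $\rho_i(x_{ij})\le a_j$.

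By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. Write $z$ in this way, with weights $\lambda_\theta>0$ on permutations $\theta$. Each such $\theta$ has $z_{i\theta(i)}>0$ for all $i$, and
$$u=\sum_\theta\lambda_\theta u^\theta,\qquad u^\theta:=(x_{1\theta(1)},\dots,x_{n\theta(n)}).$$
The vector $\rho(u^\theta)$ is bounded entrywise by a permutation of $a$, so $\rho(u^\theta)\preceq a$. Lemma 2 gives $\rho(u)\preceq a$. □

### A.4 Proof of Theorem 1

We show by induction that $a_k=\alpha_k^*$. Suppose that $a_j=\alpha_j^*$ for $j<k$. By the first inclusion of Lemma 3, $u^*$ is feasible in step $k$ with $t=\alpha_k^*$. If some $u\in\mathscr U$ were feasible with $t<\alpha_k^*$, the second inclusion would give
$$\rho(u)\preceq(\alpha_1^*,\dots,\alpha_{k-1}^*,t,\dots,t)\prec\alpha^*,$$
which is impossible. So the minimum is attained and equals $\alpha_k^*$. The returned point lies in $\mathscr U\cap H(\alpha^*)$, and it is optimal by Lemma 3. □

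### A.5 Proof of Theorem 2

**Part i).** Let $\pi^*=(S^*,I^*,Z^*)$ be the pattern of $u^*$. Call a pattern $\pi$ *optimal* if $W_\pi$ contains a point whose sorted ratio vector is $\alpha^*$. The pattern $\pi^*$ is optimal.

*Step 1 finds $m=|S^*|$.* Every feasible point has at least $|S^*|$ severities equal to 1, so the step does not stop earlier. If $|S^*|=n$, every feasible point is optimal. Otherwise $u^*$ minimizes $\max_{i\notin S^*}\rho_i(u_i)$, because a smaller value would give a lexicographically better point. This minimum is below 1.

*Step 2 keeps an optimal pattern.* We first establish the following invariant:
$$\text{for }l\le k,\ W_{\pi_l}\text{ has a point whose sorted ratio vector begins with }(\gamma_1,\dots,\gamma_l).\tag{7}$$
Let $(j,t)$ solve (6), and let $\beta$ be the sorted ratio vector of a minimizer. Suppose that $\beta$ first differs from $c(j,t)$ at a position $l\le j$. Then $\beta_l<c(j,t)_l$. So $(l,\beta_l)$ is admissible and has a smaller objective value, and $\beta\preceq c(l,\beta_l)$. This contradicts minimality. Thus $\beta$ begins with $(\gamma_1,\dots,\gamma_{j-1},t)$, and the update preserves (7).

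Consider the moment at which $\pi^*$ is examined. By (7), $(\gamma_1,\dots,\gamma_k)$ does not precede $(\alpha_1^*,\dots,\alpha_k^*)$ in dictionary order. There are two cases.

- If $k=n$ and $\gamma=\alpha^*$, then $\pi_n$ is optimal by (7). Put $j:=n$.
- Otherwise, let $j$ be the first index at most $k$ with $\alpha_j^*<\gamma_j$, or $j:=k+1$ if there is none. The pair $(j,\alpha_j^*)$ is admissible, and it is feasible for $\pi^*$. Every admissible pair with a smaller objective value has a profile $\prec\alpha^*$ and is therefore infeasible. So the update sets $\pi_j=\pi^*$ and $\gamma_j=\alpha_j^*$.

In both cases, $\pi_j$ is now optimal and $\gamma_l=\alpha_l^*$ for $l\le j$. An update at an index $l\le j$ would require a point of $W$ with $f/s\preceq c(l,t)\prec\alpha^*$. No such point exists, so $\pi_j$ stays on the list.

*Step 3 is exact.* The listed sets contain an optimal point of $W$. As in Appendix A.4, at the $k$th step of Algorithm 1 none of them is feasible for $t<\alpha_k^*$, and an optimal one is feasible for $t=\alpha_k^*$. The result has $\rho(u)\le f/s\preceq\alpha^*$.

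The three steps use at most $2^n$, $\binom nm2^{n-m}$, and $n^2$ subproblems. Finally, $N_n/3^n$ is the largest probability of the binomial distribution with parameters $n$ and $1/3$. By Stirling's formula, it is asymptotic to $3/(2\sqrt{\pi n})$.

**Part ii).** Checking the three values of $(p_i,q_i)$ shows that (5), with $u\in\mathscr U$, $0\le f\le s$, and $0<s_i\le\sigma$, describes $W$. Theorem 1, applied to the projection of $W$ onto $(f,s)$, gives the first claim.

For the second claim, let $n\ge2$ and split $\mathcal L$ into $\lceil n/\ell\rceil$ blocks of size at most $\ell:=\lceil\log_3n\rceil$. A block has at most $3^\ell\le3n$ assignments of its locations to the three classes. Give these assignments distinct binary codes of length $\lceil\ell\log_23\rceil$.

Make $p$ and $q$ continuous. For each block, require its $(p,q)$ and a new binary vector to be a convex combination of the assignments with their codes. The codes are distinct vertices of a cube, so all the weight falls on one assignment. This uses $O(n^2)$ weights and $(\log_23+o(1))n$ binary variables. □

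### A.6 Proof of Proposition 1

Any feasible plan has $g\ge0$ and $\sum_ig_i=\sum_ir_i\le Q$. Adding the constant difference to $g_1$ shows that $\mathscr U\subseteq\mathscr U_Q$.

Conversely, take $u\in\mathscr U_Q$ with its vector $g$, and take first-stage decisions with $\sum_ir_i=Q$. The case $Q=0$ is trivial. Otherwise put $y_{ij}:=r_ig_j/Q$ for $j\ne i$. Then $\sum_{j\ne i}y_{ij}\le r_i$, and location $i$ ends with
$$r_i+\frac{(Q-r_i)g_i}{Q}-\frac{r_i(Q-g_i)}{Q}=g_i.$$
The resulting shortages are at most $u$, so their severities are no larger. Both constructions preserve affine rules. □

### A.7 Proof of Proposition 2

Fix $v\in(0,1)$ and say that location $i$ has *slack* if $V(u_i,v)<\tau_i$. Lemma 1 gives three facts:

- $\rho_i(u_i)\le v$ if and only if $V(u_i,v)\le\tau_i$;
- slack implies $\rho_i(u_i)<v$;
- $0<\rho_i(u_i)<v$ implies slack.

Run Step 1 of Algorithm 2. For each pattern with $|S|=m$, give cap 1 to $S$ and cap 0 to $Z$, and set $A:=I$. If $A$ is empty, solve one feasibility problem with these caps. Otherwise repeat the following round until $A$ is empty.

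1. Solve (1), and call its value $v$.
2. For each $i\in A$, minimize $V(u_i,v)$ over $\mathscr U$, subject to the caps and to $\rho_j(u_j)\le v$ for $j\in A$.
3. Remove from $A$ every $i$ whose minimum equals $\tau_i$, and give it the cap $v$.

Abandon the pattern if (1) has no minimizer, if $v\notin(0,1)$, or if no location is removed. Otherwise record the last minimizer of (1). Return the best recorded point. Each pattern takes $O(n^2)$ subproblems.

It remains to show that $\pi^*$ yields an optimal point. We prove by induction that every cap equals $\rho_i(u_i^*)$. Given this, $u^*$ is feasible in (1). It is also optimal in (1), because a smaller value would give a lexicographically better point. Hence $v=\max_{i\in A}\rho_i(u_i^*)\in(0,1)$.

Let $B:=\{i\in A:\rho_i(u_i^*)=v\}$. Every location in $A\setminus B$ has slack at $u^*$, since its severity is positive and below $v$. So it is not removed.

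Suppose that some $i\in B$ has slack at a point $u'$ that is feasible in item 2. The midpoint of $u^*$ and $u'$ lies in $\mathscr U$, respects the caps, and has severities at most $v$ on $A$. By convexity of $V$, it has slack on $(A\setminus B)\cup\{i\}$. It is therefore lexicographically better than $u^*$, a contradiction.

So exactly $B$ is removed, which completes the induction. The recorded point satisfies $\rho(u)\le\rho(u^*)$. □

### A.8 Proof of Theorem 3

**Lemma 4.** *Let $\mathscr U_1,\dots,\mathscr U_N$ contain a nonempty set $\mathscr U_0$. Suppose that each of them has a point that is lexicographically better than every point of $\mathscr U_0$. Suppose also that for $h\ne h'$, the midpoint of any $u\in\mathscr U_h\setminus\mathscr U_0$ and $u'\in\mathscr U_{h'}\setminus\mathscr U_0$ lies in $\mathscr U_0$. Then an algorithm that is exact on all these sets has cost at least $N$ on $\mathscr U_0$.*

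*For algorithms that use only (1), the midpoint may be replaced by any point of $\mathscr U_0$ whose value is the entrywise maximum of $\rho(u)$ and $\rho(u')$.*

*Proof.* Run the algorithm on $\mathscr U_0$. Say that a subproblem *detects* $h$ if, for some $t$, it is feasible over $\mathscr U_h$ but not over $\mathscr U_0$. If it does not detect $h$, its answer is also valid for $\mathscr U_h$. So if $h$ is never detected, the algorithm can return the same point of $\mathscr U_0$ on $\mathscr U_h$, which is wrong. Every $h$ must therefore be detected.

Suppose that one subproblem detects more than $2^b$ indices. Two of them then have witnesses $(u,\xi,\zeta)\in C_t$ and $(u',\xi',\zeta')\in C_{t'}$ with $\zeta\equiv\zeta'\pmod2$ and, say, $t\le t'$. Their midpoint lies in $C_{t'}$, has an integral $\zeta$-part, and has its $u$-part in $\mathscr U_0$. This contradicts infeasibility over $\mathscr U_0$ at $t'$.

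For (1), the point realizing the entrywise maximum is feasible at $t'$ and gives the same contradiction. □

For $x\ge0$ and $0\le y\le1$, let $[x,y]$ be the shortage that takes the values $1+x$ and $1-y$ with equal probability. It depends affinely on $(x,y)$, and
$$\rho_1([x,y])=\begin{cases}0&\text{if }x=0,\\(1+x/y)/2&\text{if }0<x<y,\\1&\text{if }x>0\text{ and }x\ge y.\end{cases}\tag{8}$$
This follows from Lemma 1, because
$$\frac{\Phi([x,y],1-s)}{s}=\frac{x+s+(s-y)^+}{2s}.$$
If $0<x<y$, this ratio is smallest at $s=y$. If $x\ge y$, it is at least 1 for every $s$.

**Part i).** Choose $m\le n-1$ attaining $N_n$. Take all patterns with $|S|=m$ in which $I$ contains the largest element of $\mathcal L\setminus S$. There are $N_n/2$ of them. For each, define a point $u^\pi$ by placing

- $[1,0]$ on $S$,
- $[0,0]$ on $Z$,
- $[2^{-j},1]$ at the $j$th smallest element of $I$.

Put $a_j:=(1+2^{-j})/2$ and $\bar a:=(1,\dots,1,a_1,\dots,a_{n-m})$, with $m$ ones. By (8), $\rho(u^\pi)\preceq\bar a$. We claim that the midpoint $u$ of two distinct points $u^\pi$ and $u^{\pi'}$ has $\rho(u)\succ\bar a$.

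Every location in $S\cup S'$ has severity 1 at $u$. This proves the claim if $S\ne S'$.

Suppose that $S=S'$, and let $i$ be the smallest element in which $I$ and $I'$ differ. By symmetry, say that $i$ is the $j$th element of $I$ and $i\notin I'$. The $j-1$ earlier elements are common to both sets and keep the severities $a_1,\dots,a_{j-1}$. At $i$ we average $[2^{-j},1]$ and $[0,0]$, which gives severity $a_j$.

The set $I'$ contains the largest element of $\mathcal L\setminus S$, so it has a $j$th element $i'>i$. At $i'$ we average $[2^{-j},1]$ with $[0,0]$ or with some $[2^{-l},1]$. In either case $x/y>2^{-j-1}$, so the severity exceeds $a_{j+1}$. This proves the claim.

Now apply Lemma 4, with $\mathscr U_0$ the set of all these midpoints and $\mathscr U_\pi:=\mathscr U_0\cup\{u^\pi\}$.

**Part ii).** Take all patterns with fixed sizes $|S|=m$, $|I|$, and $|Z|$ that are as equal as possible. There are $\Theta(3^n/n)$ of them. Define $u^\pi$ by placing $[n,0]$ on $S$, $[1/2,1]$ on $I$, and $[0,0]$ on $Z$. All these points have the same sorted severity vector $\bar a$, with entries $1$, $3/4$, and $0$.

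Consider a convex combination $u$ that gives positive weight to at least two patterns. Let $\mu_i$ and $\nu_i$ be the total weights of the patterns with $i\in S$ and with $i\in I$. Then
$$u_i=[n\mu_i+\nu_i/2,\ \nu_i].$$
Since $\sum_i\mu_i=m$ and $\mu_i\le1$, at least $m$ locations have $\mu_i\ge1/n$, and these have severity 1.

If two of the patterns have different sets $S$, then at least $m+1$ locations have $\mu_i>0$, and hence severity above $3/4$. Otherwise two of the patterns have different sets $I$, and more than $|I|$ locations have severity $3/4$. In both cases $\rho(u)\succ\bar a$.

Let $\mathscr U_0$ be the polytope of convex combinations with all weights at most $2/3$. Let $\mathscr U_\pi$ be the polytope obtained by dropping this bound for $\pi$. A point of $\mathscr U_\pi\setminus\mathscr U_0$ has a representation with weight above $2/3$ on $\pi$ and below $1/3$ on every other pattern. Averaging two such representations for distinct patterns gives weights at most $2/3$. Lemma 4 applies.

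**Parts iii) and iv).** Let $\bar a:=(2n,2n-2,\dots,2)$. There are $T_n$ sequences $h=(i_1,\dots,i_k)$ of distinct locations with $0\le k\le n-1$. For each, let $\beta^h$ have the entry $\bar a_j$ at $i_j$ and the entry $\bar a_{k+1}-1$ at all other locations. Then $\beta^h\prec\bar a$.

For $h\ne h'$, the entrywise maximum of $\beta^h$ and $\beta^{h'}$ is $\succ\bar a$. There are two cases.

- If the sequences first differ at position $j$, the maximum contains $\bar a_1,\dots,\bar a_{j-1}$ and two entries equal to $\bar a_j$.
- If $h$ has length $k$ and is a proper initial segment of $h'$, the maximum contains $\bar a_1,\dots,\bar a_{k+1}$. Since $k+1\le n-1$, it has a further entry that is at least $\bar a_{k+1}-1>\bar a_{k+2}$.

For iii), map $\{1,\dots,2n\}$ increasingly into $(1/2,1)$ and realize these values as severities using (8). Let $\mathscr U_0$ realize all the pairwise maxima, and let $\mathscr U_h$ add a point realizing $\beta^h$. The last statement of Lemma 4 gives the bound.

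For iv), let $u_i^h:=4^{\beta_i^h}$. The midpoint of $u^h$ and $u^{h'}$ has as its value the entrywise maximum of $\beta^h$ and $\beta^{h'}$. Apply Lemma 4, with $\mathscr U_0$ the set of these midpoints and $\mathscr U_h:=\mathscr U_0\cup\{u^h\}$. □
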